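# The single-shuffle inequality is true for least squares: rank-one components, with a step-size constant of order $1/n$ for $2\le K\le n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by experiments in linear regression, Yun, Sra and Jadbabaie conjectured that the matrices governing the expected iterates of single-shuffle SGD, reshuffling SGD and gradient descent satisfy $\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ whenever $(1-\eta)I\preceq A_i\preceq I$ and $\eta$ is small in terms of the number $n$ of components and the number $K$ of epochs. Peng disproved the first inequality for general quadratics. We prove the conjecture for least squares, where each $I-A_i$ has rank at most one, for all $n$ and $K$, in every dimension and for arbitrary data. It suffices that $n\eta\,(1+K\min\{\eta,\mu\})$ be below an absolute constant, where $\mu$ is the least eigenvalue of $\sum_i(I-A_i)$. For $n\ge3$ and $K\ge2$ the best data-independent constant lies between $c/\sqrt{n(n+K)}$ and $\min\{10/n,\,4/\sqrt K\}$. It therefore has order $1/n$ when $K\le n$, and order $K^{-1/2}$ when $n$ is fixed. If only $n\eta$ is small, then $\|W_{\rm ss}\|\le\max\{\|W_{\rm rs}\|,e^{-c/(n\eta)}\}$ for every $K$. The rank hypothesis cannot be relaxed, since Peng's example restricts to one of rank two.

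## 1. Introduction

**1.1. One shuffle or many.** A step of stochastic gradient descent on a sum of quadratics with a common minimiser multiplies the error by one of $n$ symmetric $d\times d$ matrices $A_1,\dots,A_n$. Put $P_\sigma=A_{\sigma(1)}\cdots A_{\sigma(n)}$ for a uniformly random permutation $\sigma$, and $R=\mathbb E P_\sigma$. The expected error after $K$ epochs of single shuffling, after $K$ epochs of random reshuffling, and after $nK$ steps of gradient descent is obtained by applying, respectively,
$$W_{\rm ss}=\mathbb E P_\sigma^K,\qquad W_{\rm rs}=R^K,\qquad W_{\rm gd}=\Big(\frac1n\sum_iA_i\Big)^{nK}.$$
Reversing $\sigma$ transposes $P_\sigma$, so these matrices are symmetric. Yun, Sra and Jadbabaie [1] conjectured that there is a constant $\eta=\eta_{n,K}>0$, independent of the matrices and of $d$, for which $(1-\eta)I\preceq A_i\preceq I$ implies the spectral norm inequalities
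$$\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|.\tag{1}$$
The second is a well-conditioned version of the Recht–Ré inequality [4]. Peng [2] proved it for $\eta=1/(4n^2+1)$, and its step-size threshold is studied further in [5]. The record for the first is as follows.

| regime | first inequality of (1) | source |
|---|---|---|
| fixed Hessians with nondegenerate commutators | holds below a step size that depends on the Hessians | [1] |
| $n=2$, with $K=2^m$ and $\eta=1/(2K)$, or with $d=2$ and $\eta=1$ | holds | [1] |
| $n=2$, $K=2$, $d=4$, $\eta=1$ | fails | [3] |
| $n=3$, $d=2$, $\eta=1$, rank-one projections | fails | [1] |
| $n=3$, $K=2$, $d=4$, every $\eta>0$ | fails | [2] |

**1.2. The case behind the conjecture.** The motivating experiment of [1] is linear regression. There the components are $\frac12(\langle a_i,z\rangle-b_i)^2$, and $A_i=I-\alpha a_ia_i^\top$ for a step size $\alpha$. Call symmetric matrices $A_1,\dots,A_n$ a *rank-one family at level $\eta$* if
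$$(1-\eta)I\preceq A_i\preceq I,\qquad \operatorname{rank}(I-A_i)\le1,$$
and put $\mu=\lambda_{\min}\big(\sum_i(I-A_i)\big)$. If the data do not span $\mathbb R^d$, all three norms equal $1$, and the informative statement is obtained by applying our results on the span.

No line of the table decides the conjecture for rank-one families. The advantage of single shuffling has been analysed for isotropic Gaussian data [6]; here the data are arbitrary.

Our starting point is an observation of [3]: at $n=K=2$, the identity $\operatorname{sym}(X^2)=(\operatorname{sym}X)^2+(\operatorname{skew}X)^2$ prevents the largest eigenvalue from causing a violation. For general $n$ and $K=2$ the same identity gives
$$W_{\rm ss}-W_{\rm rs}=\mathbb E\big(\operatorname{sym}(P_\sigma-R)\big)^2+\mathbb E\big(\operatorname{skew}P_\sigma\big)^2 .$$
The second term is negative semidefinite. Its leading part is built from commutators, as in the small-step argument of [1]. The first term vanishes at $n=2$. In general it is of higher order in $\eta$, but it can be positive on vectors that the commutators annihilate. We show that for rank-one families the commutators control all higher-order terms *vector by vector*, near the top of the spectrum of $R$ and in a norm adapted to $K$ epochs.

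**1.3. Results.** Throughout, $c_0\in(0,1)$ is a sufficiently small absolute constant.

- **The conjecture holds for least squares** (Theorem 4.1, Proposition 6.1). Every rank-one family at level $\eta$ with
$$n\eta\,\big(1+K\min\{\eta,\mu\}\big)\le c_0\tag{2}$$
satisfies (1). For $K\ge2$ and spanning data the first inequality is strict, unless some nonzero data vector is parallel or orthogonal to each of the others.
- **The step-size constant** (Theorem 5.3). Let $\eta^{\rm ls}_{n,K}$ be the supremum of the $\eta\in(0,1]$ for which (1) holds for all rank-one families at level $\eta$, in all dimensions. For $n\ge3$ and $K\ge2$,
$$\frac{c_0}{2\sqrt{n(n+K)}}\le\eta^{\rm ls}_{n,K}\le\min\Big\{\frac{10}n,\frac4{\sqrt K}\Big\}.$$
For $K\le n$ the order is exactly $1/n$. The order suggested in [1] for the general conjecture was $1/(nK)$.
- **Arbitrarily many epochs** (Corollary 4.3). For a rank-one family with $n\eta\le c_0/2$, a violation is possible only after $\|W_{\rm ss}\|$ has fallen below $e^{-c_0/(4n\eta)}$.
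- **Rank one is the boundary** (Remark 5.4). With rank two the inequality fails at arbitrarily small $\eta$, as a consequence of [2].

**1.4. Limits of the results.** Like the conjecture, the results concern expected iterates from a worst-case starting point. They describe the error of SGD when the linear system is consistent. They do not cover label noise or mean squared error. We do not optimise $c_0$. For $K>n$ the two bounds on $\eta^{\rm ls}_{n,K}$ can differ by a factor of order $\sqrt n$, and the joint order in that range remains open. No novelty is claimed for Proposition 6.1.

## 2. The objects

In Sections 2–4, $K\ge2$, and $C$ denotes absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$. A scalar added to a matrix stands for that multiple of $I$.

**2.1. Logarithms.** Write $A_i=e^{-M_i}$ with $M_i=x_ix_i^\top$, and put $M_0=H=\sum_{i\ge1}M_i$. For $\eta\le\frac12$ we have $I-A_i\preceq M_i\preceq2(I-A_i)$. In the proofs we therefore double $\eta$ and redefine $\mu$, so that
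$$\|M_i\|\le\eta\ \ (i\ge1),\qquad \mu=\lambda_{\min}(H),\qquad h=n\eta,\qquad \delta=h\big(1+K\min\{\eta,\mu\}\big).$$
Then $\|H\|\le h\le\delta\le4c_0$, and $\delta$ may be assumed smaller than any given absolute constant.

**2.2. A weighted norm.** For $\gamma\ge1$ put
$$D=I-e^{\mu-H},\qquad G_\gamma=D+\gamma/K,\qquad G=G_1,\qquad |y|_*=|G^{-1/2}y|.$$
Since $\frac12(H-\mu)\preceq D\preceq H-\mu$, we have $G\preceq I$ and $\|G^{-1}H\|\le2+K\mu$. As $x_ix_i^\top\preceq H$, it follows that $|x_i|_*^2\le\min\{K\eta,\,2+K\mu\}\le2\delta/h$. Hence, with $\Lambda=\sqrt{2\delta n}/h\ge1$,
$$|y|\le|y|_*,\qquad |Hy|_*\le h|y|_*,\qquad |M_iy|_*\le\Lambda\eta\,|y|\quad(i\ge1).$$
The factor $\Lambda$ may be large, but $\Lambda h/\sqrt n=\sqrt{2\delta}$ is small.

A *word* is a tuple $\mathbf i=(i_1,\dots,i_k)$ of letters from $\{0,\dots,n\}$. Its *support* is the set of positions holding nonzero letters. Put $M_{\mathbf i}=M_{i_1}\cdots M_{i_k}$ and $\omega(\mathbf i)=\prod_r\omega(i_r)$, where $\omega(0)=h$ and $\omega(i)=\eta$ for $i\ge1$. Thus $\omega(\mathbf i)=h^kn^{-s}$ if the support has size $s$, and $\|M_{\mathbf i}\|\le\omega(\mathbf i)$. Changing norms at the leftmost nonzero letter gives
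$$|M_{\mathbf i}y|_*\le\begin{cases}\omega(\mathbf i)\,|y|_*&\text{if the support is empty},\\ \Lambda\,\omega(\mathbf i)\,|y|&\text{otherwise.}\end{cases}\tag{3}$$

**2.3. The shuffled product as a sum over words.** Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and let $P$ be the product of the $A_i$ from left to right in increasing order of $u_i$. It has the law of $P_\sigma$. We expand it in iterated integrals, in the manner of Chen [7].

Order $[0,1]^2$ lexicographically. Let $\lambda_0$ be Lebesgue measure on this square, let $\nu_i$ be the uniform probability measure on $\{u_i\}\times[0,1]$, and put $\lambda_i=\nu_i-\lambda_0$. Multiplying out the exponential series gives
$$P=\sum_{k\ge0}(-1)^k\int_{s_1<\dots<s_k}d\Theta(s_1)\cdots d\Theta(s_k),\qquad \Theta=\sum_{i\ge1}M_i\nu_i=\sum_{i\ge0}M_i\lambda_i .$$

The first formula for $\Theta$ expresses $P-e^{-H}$ as a sum over words of length $k\ge2$ in the letters $1,\dots,n$, with coefficients in $[-1,1]$. Each such $M_{\mathbf i}$ is $x_{i_1}x_{i_k}^\top$ times a scalar of modulus at most $\eta^{k-1}$. So, if $X$ has columns $x_i$,
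$$P=e^{-H}+XZX^\top,\qquad |Z_{ij}|\le\sum_{k\ge2}n^{k-2}\eta^{k-1}\le2\eta,\qquad \|Z\|\le2h.\tag{4}$$

The second formula for $\Theta$ produces the coefficients
$$J(\mathbf i)=(\lambda_{i_1}\otimes\dots\otimes\lambda_{i_k})\{s_1<\dots<s_k\}.$$
They have three properties.

1. $|J(\mathbf i)|\le2^k$.
2. If a nonzero letter $j$ occurs exactly once in $\mathbf i$, then $J(\mathbf i)$ has mean zero in $u_j$, because $\mathbb E\nu_j=\lambda_0$.
3. If the support is nonempty, then $\sum_{\pi\in S_k}J(\mathbf i\circ\pi)=\prod_r\lambda_{i_r}([0,1]^2)=0$, because the measures have no atoms.

Put $M^\circ_{\mathbf i}=M_{\mathbf i}-\frac1{k!}\sum_\pi M_{\mathbf i\circ\pi}$. The words with empty support sum to $e^{-H}$, so
$$P=e^{-H}+\sum_{k\ge2}(-1)^k\sum_{\mathbf i\ne\mathbf 0}J(\mathbf i)\,M^\circ_{\mathbf i}.\tag{5}$$
Here property 3 allows $M_{\mathbf i}$ and $M^\circ_{\mathbf i}$ to be interchanged within each class of words of given length and support size. The series converges absolutely for small $h$.

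The term $k=2$ of (5) is the skew-symmetric matrix $\Omega=\frac12\sum_{u_i<u_j}[M_i,M_j]$, which has mean zero. For $v\in\mathbb R^d$ define
$$c_{ij}=|[M_i,M_j]v|_*,\qquad \mathcal C(v)^2=\sum_{0\le i<j\le n}c_{ij}^2 .$$
The signs $\operatorname{sgn}(u_j-u_i)$ and $\operatorname{sgn}(u_l-u_i)$ have correlation $\frac13$ for distinct $i,j,l$, and signs of disjoint pairs are independent. Therefore
$$\mathbb E|\Omega v|_*^2=\frac14\Big(\sum_{1\le i<j}c_{ij}^2+\frac13\Big(\sum_{i\ge1}c_{0i}^2-2\sum_{1\le i<j}c_{ij}^2\Big)\Big)=\frac{\mathcal C(v)^2}{12}.\tag{6}$$

**2.4. Two lemmas.** The first says that if the commutators nearly annihilate $v$, then each $M_jv$ is nearly a common eigenvector. This is the essential use of rank one.

**Lemma 2.1** (rank one). *Give $\mathbb R^d$ any inner-product norm $\|\cdot\|$, and give matrices the induced norm. Let $M$ have rank at most one and let $z=Mv$. For each matrix $B$ there is a scalar $b$ with $|b|\le\|B\|$ and $\|Bz-bz\|\le\|[B,M]v\|$. For all matrices $B,B'$,*
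$$\|[B,B']z\|\le2\|B\|\,\|[B',M]v\|+2\|B'\|\,\|[B,M]v\|.$$

*Proof.* Assume $z\neq0$, and let $bz$ be the orthogonal projection of $Bz$ onto $\mathbb Rz$. This line is the range of $M$, so it contains $MBv$, and $\|Bz-bz\|\le\|BMv-MBv\|$. The second claim follows from $[B,B']=[B-b,B'-b']$. ∎

The second lemma gains a factor $n^{-1/2}$ over the triangle inequality for each of up to three positions of a word.

**Lemma 2.2** (cancellation). *Consider the $n^s$ words of length $k$ with a fixed support $N$ of size $s\ge1$. Let $Q\subseteq N$ with $|Q|\le2$. Let $y(\mathbf i)$ be deterministic vectors in an inner-product space, of norm at most $b(\mathbf i_Q)$. If $|Q|=2$, assume that $b$ vanishes when its two arguments agree. Let $\bar b$ be the root mean square of $b$ over $\{1,\dots,n\}^Q$. Then for each integer $m$ with $|Q|\le m\le\min\{s,3\}$ and each $p\ge2$,*
$$\Big\|\sum_{\mathbf i}J(\mathbf i)y(\mathbf i)\Big\|_{L^p}\le C^k\,p^{m/2}\,n^{s-m/2}\,\bar b .$$

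*Proof.* We use a standard bound. Let $S$ range over index sets of a fixed size $\ell\le3$, and let the vector-valued function $\varphi_S(u_S)$ have mean zero in each variable. Then
$$\Big\|\sum_S\varphi_S\Big\|_{L^p}\le Cp^{\ell/2}\Big(\sum_S\|\varphi_S\|_\infty^2\Big)^{1/2}.\tag{7}$$
Indeed, for an independent copy $u'$ of $u$, the function $\varphi_S$ is the conditional expectation given $u$ of $\sum_{S'\subseteq S}(-1)^{|S'|}\varphi_S(u'_{S'},u_{S\setminus S'})$. Exchanging $u_j$ and $u_j'$ changes the sign of this expression when $j\in S$. We may thus insert products of independent signs, and (7) follows from Jensen's inequality and the Bonami–Borell inequality $\|f\|_{L^p}\le(p-1)^{\ell/2}\|f\|_{L^2}$ for a vector-valued Rademacher chaos $f$ of degree $\ell$ [8, Chapter 3].

Choose $L$ with $Q\subseteq L\subseteq N$ and $|L|=m$. Classify words by the set $U\subseteq L$ of positions in $L$ whose letter occurs nowhere else. There are at most eight classes. Fix one, and put $r=m-|U|$.

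Fix also the letters $\mathbf i'$ on $N\setminus U$. They must be *admissible*: each letter on $L\setminus U$ occurs at least twice in $\mathbf i'$. The letters on $U$ then range over distinct letters absent from $\mathbf i'$. Condition on the variables $u_j$ with $j$ in $\mathbf i'$. By properties 1 and 2 and by (7), the sum over the letters on $U$ has $L^p$ norm at most
$$C\,2^kp^{m/2}n^{|U|/2}\,g(\mathbf i'_{Q\setminus U}),$$
where $g$ is the root mean square of $b$ over the letters on $Q\cap U$. The mean of $g$ is at most $\bar b$, and $g=0$ unless the letters on $Q\setminus U$ are distinct.

Fix distinct letters on $Q\setminus U$ and draw the other letters of $\mathbf i'$ uniformly, one at a time. Admissibility requires at least $\lceil r/2\rceil\le2$ of the draws to repeat an earlier letter. Each draw does so with conditional probability at most $k/n$. The admissible fraction is thus at most $(k^2/n)^{\lceil r/2\rceil}\le k^4n^{-r/2}$.

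Summing over $\mathbf i'$ gives the bound $C2^kk^4p^{m/2}\,n^{|U|/2+(s-|U|)-r/2}\,\bar b$. The exponent of $n$ equals $s-m/2$. ∎

## 3. One epoch

**3.1. Commutators control the remainder.** Fix $v\in\mathbb R^d$ and a real number $\theta$ with $|\theta|\le2h$. Put $\tau=|(H-\theta)v|_*$.

**Lemma 3.1** (one word). *If $\mathbf i$ has length $k\ge2$ and support $N\ne\emptyset$, then*
$$|M^\circ_{\mathbf i}v|_*\le C^k\omega(\mathbf i)\Big(\frac{\Lambda\tau}h+\sum_{p<q}\Lambda_{pq}\frac{c_{i_pi_q}}{\omega(i_p)\omega(i_q)}\Big),\tag{8}$$
*where $\Lambda_{pq}=1$ if $N\subseteq\{p,q\}$, and $\Lambda_{pq}=\Lambda$ otherwise.*

*Proof.* The right side is invariant under rearranging the word, and any rearrangement is reached by at most $k^2$ adjacent transpositions. It suffices to bound
$$U[M_a,M_b]VH^tv,$$
where $a\neq b$, the matrices $U,V$ are products of letters, all the letters together form a rearrangement of $\mathbf i$, and $V$ is empty or ends in a nonzero letter. At least one of $a,b$ is nonzero.

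We have $|H^tv-\theta^tv|\le t(2h)^{t-1}\tau$. By (3), replacing $H^tv$ with $\theta^tv$ costs at most the first term of (8). If $V$ is empty, (3) applied to $U$ bounds what remains by the term of the pair $(a,b)$.

Otherwise write $V=M_{l_1}\cdots M_{l_r}M_j$ with $j\ne0$, and put $z=M_jv$. Lemma 2.1 in the Euclidean norm gives scalars $b_l$ with $|b_l|\le\omega(l)$ and $|(M_l-b_l)z|\le c_{lj}$. Telescoping gives
$$Vv=b_{l_1}\cdots b_{l_r}\,z+\sum_{q=1}^r b_{l_{q+1}}\cdots b_{l_r}\,M_{l_1}\cdots M_{l_{q-1}}(M_{l_q}-b_{l_q})z .$$
Apply $\theta^tU[M_a,M_b]$ to the $q$th summand and use (3). The result is bounded by the term of the pair $(l_q,j)$. That term carries the factor $\Lambda$, because $a$ or $b$ is nonzero and occupies a position outside the pair.

It remains to bound $U[M_a,M_b]z$, for which we use the second claim of Lemma 2.1.

- If $U$ contains a nonzero letter, apply it in the Euclidean norm and then use (3). This gives $2\Lambda\omega(U)\big(\omega(a)c_{bj}+\omega(b)c_{aj}\big)$.
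- If $U$ is a power of $H$, apply it in the norm $|\cdot|_*$. The induced norm of $M_a$ is at most $\omega(a)$ when $a=0$, and at most $\Lambda\omega(a)$ otherwise. The same holds for $M_b$.

In both cases $\Lambda$ appears at most once, and only when a nonzero letter lies outside the pair. ∎

**Proposition 3.2** (the relative estimate). *With vectors measured in $|\cdot|_*$,*
$$\|\Omega v\|_{L^4}\le C\,\mathcal C(v),\qquad \|(P-e^{-H}-\Omega)v\|_{L^4}\le C\sqrt\delta\,\big(\mathcal C(v)+\tau\big).$$

*Proof.* The first bound is Lemma 2.2 with $k=2$, $Q=N$ and $m=s$.

For the second, fix $k\ge3$ and one of the fewer than $2^k$ nonempty supports $N$, of size $s$. Split $M^\circ_{\mathbf i}v$ into scalar multiples of itself, each bounded by one term of (8), and apply Lemma 2.2 to each piece. Recall that $\omega(\mathbf i)=h^kn^{-s}$.

For the piece containing $\tau$, take $Q=\emptyset$ and $m=1$. Its contribution is at most $C^kh^{k-1}\Lambda n^{-1/2}\tau\le C^kh^{k-2}\sqrt\delta\,\tau$.

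For the pair $p<q$, take $Q=\{p,q\}\cap N$. Since $c_{ii}=0$, the piece vanishes if $Q=\emptyset$, and the diagonal condition holds if $|Q|=2$. As $\omega(i_p)\omega(i_q)=h^2n^{-|Q|}$,
$$\bar b\le C^k\Lambda_{pq}\,h^{k-2}\,n^{|Q|/2-s}\,\mathcal C(v).$$
If $N=Q$, then $\Lambda_{pq}=1$, and $m=|Q|$ gives a contribution of at most $C^kh^{k-2}\mathcal C(v)$. Otherwise $m=|Q|+1$ is allowed, and gives
$$C^kh^{k-2}\Lambda n^{-1/2}\,\mathcal C(v)\le C^kh^{k-3}\sqrt\delta\,\mathcal C(v).$$
Sum over pairs, supports and $k\ge3$, using $h\le\sqrt\delta$. ∎

**3.2. The size of the whole perturbation.**

**Lemma 3.3** (a form bound). *There is a random variable $\xi\ge0$, with $\|\xi\|_{L^p}\le Cp\delta$ for all $p\ge1$, such that for all $\gamma\ge1$*
$$\big\|G_\gamma^{-1/2}\,e^\mu(P-e^{-H})\,G_\gamma^{-1/2}\big\|\le C\delta+\sqrt{\xi/\gamma}+\xi/\gamma .$$

*Proof.* If $\mu\le\eta$, take $\xi=0$. By (4), the left side is at most $2he^\mu\|G^{-1}H\|\le C\delta$.

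Suppose $\eta<\mu$, so that $Kh^2/n\le\delta$. Let $Z'$ be the part of (5) with support size at least two, written with $M_{\mathbf i}$ in place of $M_{\mathbf i}^\circ$. These matrices have Frobenius norm at most $\omega(\mathbf i)$. Lemma 2.2 with $Q=\emptyset$ and $m=2$ gives $\|Z'\|_{L^p}\le Cph^2/n$.

For support size one, use the identity $H^aM_jH^b-H^{a-1}M_jH^{b+1}=[H,H^{a-1}M_jH^b]$. It shows that $M^\circ_{\mathbf i}=[H,y(\mathbf i)]$ with $\|y(\mathbf i)\|_F\le k\eta h^{k-2}$. This part of (5) therefore equals $[H-\mu,Y]$, where $\|Y\|_{L^p}\le C\sqrt{ph^2/n}$ by Lemma 2.2 with $m=1$.

Finally, $\|G_\gamma^{-1/2}\|\le\sqrt{K/\gamma}$ and $\|G_\gamma^{-1/2}(H-\mu)\|\le2\sqrt h$. So $\xi=CK(\|Y\|^2+\|Z'\|)$ has the required properties. ∎

## 4. Many epochs

**Theorem 4.1** (the single-shuffle inequality for least squares). *Let $n,K,d\ge1$, and let $A_i=I-\alpha a_ia_i^\top$ be a rank-one family at level $\eta$ satisfying (2). Then $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$.*

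*The inequality is strict if $K\ge2$, the $a_i$ span $\mathbb R^d$, and for each nonzero $a_i$ some $a_j$ is neither parallel nor orthogonal to $a_i$.*

The case $K=1$ is an identity, so we keep the conventions of Section 2.

**4.1. Normalising by the reshuffling rate.** Since $\|P-I\|\le h$ and $\|P\|\le1$, we have $(1-h)I\preceq R\preceq I$. Put
$$\rho=\|R\|,\qquad \hat P=P/\rho,\qquad \hat R=R/\rho,\qquad T=I-\hat R,\qquad \Delta=\hat P-\hat R .$$
Then $0\preceq T\preceq hI$, and the goal is $\|\mathbb E\hat P^K\|\le1$.

Averaging Lemma 3.3 at $\gamma=1$ places $e^\mu R-(I-D)$ between $-C\sqrt\delta\,G$ and $C\sqrt\delta\,G$. The least eigenvalue of $D$ is $0$, so $|e^\mu\rho-1|\le C\sqrt\delta/K$. Lemma 3.3 now gives
$$\big\|G_\gamma^{-1/2}(\hat P-I+D)G_\gamma^{-1/2}\big\|\le C\sqrt\delta+2\sqrt{\xi/\gamma}+2\xi/\gamma,\qquad \big\|G^{-1/2}(\hat R-I+D)G^{-1/2}\big\|\le C\sqrt\delta .\tag{9}$$
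In particular, with $\epsilon=\|G^{-1/2}\Delta G^{-1/2}\|$,
$$\tfrac12G\preceq T+1/K\preceq2G,\qquad \|\epsilon\|_{L^4}\le C\sqrt\delta .\tag{10}$$

For sequences of vectors $f=(f_a)_{a=0}^{K-2}$ and $g=(g_b)_{b=0}^{K-2}$, and a matrix $V$, write
$$|f|_*^2=\sum_a|f_a|_*^2,\qquad \mathcal B_V(f,g)=\sum_{a+m+b=K-2}\langle f_a,V^mg_b\rangle .$$

**Lemma 4.2** (summing over epochs). *Put $\gamma=1+100\xi$. Then $\|e^\gamma\|_{L^4}\le C$. For every outcome and all $f,g$,*
$$|\mathcal B_{\hat R}(f,g)|\le C|f|_*|g|_*,\qquad |\mathcal B_{\hat P}(f,g)|\le2e^\gamma|f|_*|g|_*,$$
$$|\mathcal B_{\hat P}(f,g)-\mathcal B_{\hat R}(f,g)|\le4e^\gamma\epsilon\,|f|_*|g|_* .$$

*Proof.* The moment bound follows by expanding the exponential, since $\|\xi\|_{L^p}\le Cp\delta$.

For complex $z$ with $|z|\ge1+\gamma/K$ we have $\|G_\gamma^{1/2}(z-I+D)^{-1}G_\gamma^{1/2}\|\le1$. For our choice of $\gamma$, the first bound in (9) is at most $\frac12$. A Neumann series shows that $z-\hat P$ is invertible and, as $G\preceq G_\gamma$,
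$$\|G^{1/2}(z-\hat P)^{-1}G^{1/2}\|\le2 .$$
The same bound holds for $\hat R$ whenever $|z|\ge1+1/K$. By the resolvent identity, for $|z|\ge1+\gamma/K$ the difference of the two resolvents has weighted norm at most $4\epsilon$.

Now $\mathcal B_V(f,g)$ is the coefficient of $z^{-(K-1)}$ in
$$\Big(\sum_af_az^{-a}\Big)^{\!\top}(z-V)^{-1}\Big(\sum_bg_bz^{-b}\Big).$$
Extract it on the circle $|z|=1+\gamma/K$, where $|z|^{K-1}\le e^\gamma$, and apply Cauchy–Schwarz and Parseval. For $\hat R$ alone, use the circle $|z|=1+1/K$. ∎

**4.2. Proof of Theorem 4.1.** Fix a unit vector $v$ and put
$$v_a=\hat R^av,\qquad \bar v=\hat R^Kv,\qquad \Gamma=1-\langle v,\hat R^Kv\rangle\in[0,1],\qquad \Phi^2=\Gamma+K\,\mathcal C(\bar v)^2 .$$
Expand $(\hat R+\Delta)^K$. The terms with exactly one $\Delta$ have mean zero. Grouping those with at least two by their first and last $\Delta$ gives
$$\langle v,\mathbb E\hat P^Kv\rangle=1-\Gamma+\mathbb E\,\mathcal B_{\hat P}(f,g),\qquad f_a=\Delta^\top v_a,\quad g_b=\Delta v_b.\tag{11}$$

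*Step 1: four spectral estimates.* Let $F=\sum_{m=0}^{K-2}(K-1-m)\hat R^m$. With sums over $0\le a\le K-2$, we claim that
$$\sum_a|G^{1/2}v_a|^2\le4,\qquad\sum_a|G^{1/2}(v_a-\bar v)|^2\le4\Gamma,\qquad K|T\bar v|_*^2\le2\Gamma,\qquad F\succeq\frac K{12}G^{-1}.\tag{12}$$
By (10), we may replace $G$ with $T+1/K$ at the cost of a factor $2$. For an eigenvalue $t$ of $T$, put $\psi=1-(1-t)^K\le1$. The first three claims follow from
$$\sum_a(t+1/K)(1-t)^{2a}\le2,\qquad 0\le(1-t)^a-(1-t)^K\le(1-t)^a\psi,\qquad Kt(1-t)^K\le\psi .$$
For the fourth, keep the first $j=\lfloor K/2\rfloor\ge K/3$ terms of $F$. Their coefficients are at least $K/2$, and $\sum_{m<j}(1-t)^m\ge1/(t+1/j)$.

*Step 2: $\bar v$ is nearly an eigenvector of $H$.* Take $\theta=-\log\rho\in[0,2h]$ and $\tau=|(H-\theta)\bar v|_*$. Functions of $H$ commute with $G$, so
$$\tau\le2\,|(I-e^{-H}/\rho)\bar v|_*\le2|T\bar v|_*+C|(R-e^{-H})\bar v|_* .$$
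Since $\mathbb E\Omega=0$, Proposition 3.2 bounds the last term by $C\sqrt\delta\,(\mathcal C(\bar v)+\tau)$. Absorb the multiple of $\tau$ into the left side and use (12). This yields
$$\sqrt K\,\big(\mathcal C(\bar v)+\tau\big)\le C\Phi.\tag{13}$$

*Step 3: $f$ and $g$ are nearly opposite.* Let $y$ be the constant sequence with entries $\Omega\bar v/\rho$, and put $r=(P-e^{-H}-\Omega)\bar v/\rho$. Then
$$g_b-y_b=(r-\mathbb Er)+\Delta(v_b-\bar v).$$
Proposition 3.2 and (13) control the first summand. The second has weighted norm at most $\epsilon\,|G^{1/2}(v_b-\bar v)|$, and is controlled by (10) and (12). The substitution $u_i\mapsto1-u_i$ preserves the law, transposes $P$ and negates $\Omega$, so it turns $g-y$ into $f+y$. With sequences measured in $|\cdot|_*$, we obtain
$$\|y\|_{L^4}\le C\Phi,\qquad \|g-y\|_{L^4}=\|f+y\|_{L^4}\le C\sqrt\delta\,\Phi .$$

*Step 4: the largest eigenvalue.* By Lemma 4.2, (10) and Hölder's inequality with four factors, replacing $\hat P$ with $\hat R$ in the last term of (11) costs at most $C\sqrt\delta\,\Phi^2$. By Step 3, so does replacing $(f,g)$ with $(-y,y)$. By (12) and (6),
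$$\mathbb E\,\mathcal B_{\hat R}(y,y)=\rho^{-2}\,\mathbb E\langle\Omega\bar v,F\Omega\bar v\rangle\ge\frac K{144}\,\mathcal C(\bar v)^2 .$$
For small $\delta$ it follows that
$$\langle v,\mathbb E\hat P^Kv\rangle\le1-\Gamma-\frac K{144}\mathcal C(\bar v)^2+C\sqrt\delta\,\Phi^2\le1-\frac{\Phi^2}{200}.\tag{14}$$

*Step 5: the smallest eigenvalue.* By (11), Lemma 4.2 and the first bound in (12),
$$\langle v,\mathbb E\hat P^Kv\rangle\ge-8\,\mathbb E[e^\gamma\epsilon^2]\ge-C\delta>-1 .$$
Since $\mathbb E\hat P^K$ is symmetric, this and (14) prove the inequality.

*Step 6: strictness.* If equality holds, some unit vector $v$ has $\Phi=0$. Then $\bar v=v$, and every commutator annihilates $v$. If the data span, then $M_iv\ne0$ for some $i\ge1$. By Lemma 2.1, $a_i$ is an eigenvector of every $M_j$. So every $a_j$ is parallel or orthogonal to $a_i$. ∎

**4.3. Consequences.** From here on, $\eta$ and $\mu$ have their meaning from Section 1.

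**Corollary 4.3** (long runs).

(i) *For a rank-one family at level $\eta\le c_0/(2n)$ and every $K\ge1$,*
$$\|W_{\rm ss}\|\le\max\big\{\|W_{\rm rs}\|,\ e^{-c_0/(4n\eta)}\big\}.$$

(ii) *Let $\lambda=\lambda_{\min}(\sum_ia_ia_i^\top)>0$ and $\kappa=n\max_i|a_i|^2/\lambda$. For $\ell\ge1$ and the step size $\alpha=\ell/(K\lambda)$, we have $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ whenever $K\ge2\kappa\ell^2/c_0$.*

*Proof.* (i) By (4), $P=I-X(I+Z'')X^\top$ with $\|Z''\|\le3h$. For small $h$ this gives $|Py|^2\le|y|^2-|X^\top y|^2\le(1-\mu)|y|^2$, so $\|W_{\rm ss}\|\le e^{-K\mu/2}$. If (2) holds, use Theorem 4.1. If it fails, then $K\mu>c_0/(2n\eta)$.

(ii) Here $n\eta=\kappa\ell/K$ and $K\mu=\ell$, so (2) holds. ∎

With $\ell$ of order $\log(nK)$, part (ii) covers the usual step size in the analysis of shuffling, once $K$ exceeds a constant times $\kappa\log^2(nK)$.

## 5. How far the theorem reaches

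**5.1. Steps of order $1/n$.**

**Proposition 5.1** (failure at every epoch count). *For every $n\ge6$ and $K\ge2$ there is a rank-one family in $\mathbb R^3$ at level $\eta=1-e^{-5/(n-5)}$ with $\|W_{\rm ss}\|>\|W_{\rm rs}\|$.*

*Proof.* Put $m=n-5$ and $q=1-\eta$. For $\beta>0$ and small $\varepsilon>0$ take
$$A_{1,2}=I-\tfrac\eta2(e_1\pm e_2)(e_1\pm e_2)^\top,\qquad A_{3,4}=I-\tfrac{\eta}{1+\varepsilon^2}(e_3\pm\varepsilon e_2)(e_3\pm\varepsilon e_2)^\top,$$
$$A_5=I-\beta\varepsilon^2e_2e_2^\top,\qquad A_6=\dots=A_n=I-\eta\,e_3e_3^\top .$$
The reflections $e_1\mapsto-e_1$ and $e_3\mapsto-e_3$ permute the family, so $R$ and $W_{\rm ss}$ are diagonal. At $\varepsilon=0$ the factors commute and $P=\operatorname{diag}(q,q,q^{m+2})$. The derivative $P'$ at $\varepsilon=0$ only couples $e_3$ with $\operatorname{span}(e_1,e_2)$. In particular $\mathbb EP'=0$.

We first make $e_1$ the top eigenvector of $R$. We have $R_{11}-R_{22}=(r_0+\beta r_1)\varepsilon^2+O(\varepsilon^3)$, where $r_0$ does not depend on $\beta$ and
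$$r_1=\mathbb E[U_{22}V_{22}-U_{12}V_{21}].$$
Here $U,V$ are the products to the left and right of $A_5$ at $\varepsilon=0$. Their leading $2\times2$ blocks are positive definite with equal diagonal entries, so $r_1>0$. Fix $\beta$ with $r_0+\beta r_1>0$. Then $\|W_{\rm rs}\|=R_{11}^K$ for small $\varepsilon$.

The expansion used in (11) gives
$$(W_{\rm ss})_{11}-R_{11}^K=\varepsilon^2\,\mathbb E[P'_{13}P'_{31}]\sum_{a+j+b=K-2}q^{a+b+(m+2)j}+O(\varepsilon^3).$$
It remains to show that the expectation is positive.

Use the times $u_i$ of Section 2.3, and put $S(t)=\mathbf 1_{u_1<t}-\mathbf 1_{u_2<t}$. At $\varepsilon=0$, the product of the factors before time $t$ has $(1,2)$ entry $-\eta S(t)/2$. The product of those after it has $(2,1)$ entry $\eta S(t)/2$. For $j=3,4$, let $N_j$ count the indices among $3,4,6,\dots,n$ that precede $j$. Differentiating $A_3$ and $A_4$ gives
$$P'_{31}=-\tfrac{\eta^2}2\big(S(u_3)q^{N_3}-S(u_4)q^{N_4}\big),\qquad P'_{13}=\tfrac{\eta^2}2\big(S(u_3)q^{m+1-N_3}-S(u_4)q^{m+1-N_4}\big).$$
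For $s\le t$ we have $\mathbb E S(s)S(t)=2s(1-t)$, and hence $\mathbb ES(u_3)^2=\frac13$. With $L=|N_3-N_4|$,
$$\mathbb E[P'_{13}P'_{31}]=\tfrac{\eta^4}4\,q^{m+1}\Big(\mathbb E\big[S(u_3)S(u_4)(q^L+q^{-L})\big]-\tfrac23\Big).$$
Given that $\{u_3,u_4\}=\{s,t\}$ with $s<t$, the variable $L$ is independent of $S$ and has mean at least $m(t-s)$. By Jensen's inequality, the conditional mean of $q^{-L}$ is at least $e^{5(t-s)}$. So the inner expectation is at least
$$\iint_{s<t}4s(1-t)e^{5(t-s)}\,ds\,dt=\frac23\int_0^1(1-x)^3e^{5x}\,dx=\frac23\cdot\frac6{625}\Big(e^5-\frac{118}3\Big)>\frac23,$$
because $e^5>148$. ∎

**5.2. Steps of order $K^{-1/2}$.** The next example uses the three directions considered in [1] and [2], with a step size tuned to $K$.

**Proposition 5.2** (a resonance). *For every $n\ge3$ and $K\ge2$ there is a rank-one family in $\mathbb R^2$ at a level $\eta\le\min\{1,4/\sqrt K\}$ with $\|W_{\rm ss}\|>\|W_{\rm rs}\|$.*

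*Proof.* Let $\Pi_1,\Pi_2,\Pi_3$ project onto the lines at angles $0,\pi/3,2\pi/3$. Put $A_i=I-\eta\Pi_i$ for $i\le3$ and $A_i=I$ for $i>3$, and write $q=1-\eta=e^{-2x}$. By dihedral symmetry, $R$ and $W_{\rm ss}$ are scalar matrices.

Every $P_\sigma$ has determinant $q^3$ and trace $2-3\eta+\frac34\eta^2+\frac18\eta^3$. For $1\le\cosh x\le2$ its eigenvalues are therefore $q^{3/2}e^{\pm i\phi}$, where
$$1-\cos\phi=\tfrac12(\cosh x-1)^2(\cosh x+2).$$
Choose $x$ so that $\phi=\pi/K$. Taking traces gives
$$W_{\rm ss}=-q^{3K/2}I,\qquad W_{\rm rs}=q^{3K/2}\cos^K(\pi/K)\,I,$$
which is a violation. Finally, $\frac38x^4\le1-\cos\phi\le\phi^2/2$, so $\eta\le2x\le4/\sqrt K$. ∎

In this example $\|W_{\rm ss}\|=e^{-3Kx}\ge e^{-22/\eta}$. For fixed $n\ge3$, the exponent in Corollary 4.3(i) thus has the correct order in $\eta$.

**5.3. The constant, and the rank.**

**Theorem 5.3** (the least-squares step-size constant). *For $n\ge3$ and $K\ge2$,*
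$$\frac{c_0}{2\sqrt{n(n+K)}}\le\eta^{\rm ls}_{n,K}\le\min\Big\{\frac{10}n,\frac4{\sqrt K}\Big\}.$$

*Proof.* At the lower value, $n\eta\le c_0/2$ and $Kn\eta^2\le c_0/2$. So Theorem 4.1 and Proposition 6.1 apply. A family at one level is a family at every higher level, so Propositions 5.1 and 5.2 give the upper bounds. Here we use $5/(n-5)\le10/n$ for $n\ge10$; for smaller $n$ the bound $10/n$ is trivial. ∎

**Remark 5.4** (rank two fails). Peng's counterexample [2, Theorem 2] has $n=3$, $K=2$ and $A_i=B_i\otimes B_i$, where $B_i$ is $2\times2$ with eigenvalues $1,q$, and $q<1$ is arbitrarily close to $1$. On the line of antisymmetric tensors, $W_{\rm ss}$ and $W_{\rm rs}$ agree. The violation therefore occurs on the symmetric tensors, where $A_i$ has eigenvalues $1,q,q^2$ and $I-A_i$ has rank two. So Theorem 4.1 has no analogue for fixed mini-batches of size two. Since the $B_i$ form a rank-one family, the example also rules out the analogue for the operators that propagate second moments.

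## 6. The second inequality

For completeness we verify the other half of (1) in the range (2). The argument is Peng's expansion [2, Lemma 7], with the two outer indices summed before they are estimated.

**Proposition 6.1** (reshuffling against gradient descent). *If $A_1,\dots,A_n$ are symmetric, $(1-\eta)I\preceq A_i\preceq I$ and $n\eta\le c_0$, then $\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ for all $K$.*

*Proof.* Put $g=\|\frac1n\sum_iA_i\|$, $Y_i=A_i/g-I$ and $S=-\sum_iY_i\succeq0$. Then $\|Y_i\|\le2\eta$ and
$$R/g^n=I-S+\tfrac12\Big(S^2-\sum_iY_i^2\Big)+\sum_{k\ge3}\frac1{k!}\sum_{i_1,\dots,i_k\text{ distinct}}Y_{i_1}\cdots Y_{i_k}.$$
For a unit vector $v$, let $s=\langle v,Sv\rangle$ and $t=\sum_i|Y_iv|^2$. Then $|Sv|^2\le2n\eta s$.

In the $k$th sum, fix the $k-2$ inner indices. Let $E$ be the set of them and $V$ their product. Summing the quadratic form at $v$ over the two outer indices gives
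$$\langle y,Vy\rangle-\sum_{i\notin E}\langle Y_iv,VY_iv\rangle,\qquad y=\sum_{i\notin E}Y_iv .$$
Since $|y|^2\le2|Sv|^2+2(k-2)t$, the $k$th term contributes at most $(2n\eta)^{k-2}(4n\eta s+2kt)/k!$. Therefore
$$\langle v,Rv\rangle/g^n\le1-s-t/2+Cn\eta(s+t)\le1 .$$
As $R\succeq(1-n\eta)I\succeq0$, we get $\|R\|\le g^n$. ∎

## 7. What the proofs rest on

No step relies on a computer, and nothing has been formally verified. Beyond elementary analysis and linear algebra, Theorems 4.1 and 5.3 use one external result, the Bonami–Borell inequality stated in the proof of Lemma 2.2. Remark 5.4 uses Theorem 2 of [2].

## References

[1] C. Yun, S. Sra and A. Jadbabaie, *Can single-shuffle SGD be better than reshuffling SGD and GD?*, arXiv:2103.07079; open problem version in COLT 2021, PMLR **134**, 4653–4658. Source of the conjecture and of the regression experiment.

[2] B. Peng, *A resolution of the SS–RS–GD inequalities*, arXiv:2607.22620, 2026. Used in Remark 5.4 and Section 6.

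[3] Korea Superintelligence Labs, *The constant $\eta_{2,K}=1$ is impossible: an exact counterexample to the single-shuffle inequality at $n=2$, $K=2$, $d=4$*, preprint, 2026. Its Remark 5.1 is the starting point of Section 1.2.

[4] B. Recht and C. Ré, *Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences*, COLT 2012, PMLR **23**, 11.1–11.24.

[5] *Why and when does random reshuffling beat SGD?*, arXiv:2612.12053, 2026. Cited for context on the second inequality.

[6] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, *Stochastic optimization under power-law spectra: tight bounds and shuffling analysis*, arXiv:2609.36271, 2026. Cited for context on Gaussian data.

[7] K.-T. Chen, *Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula*, Ann. of Math. **65** (1957), 163–178. Cited for attribution.

[8] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999. Source for hypercontractivity and for the symmetrisation of degenerate $U$-statistics.
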